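# A Short Proof of the Convexity Criterion via Fréchet and Limiting Second-Order Subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract** Chieu, Chuong, Yao and Yen proved that a $C^{1,1}$ function on $\mathbb R^n$ is convex exactly when its Fréchet, or its limiting, second-order subdifferential is positive semi-definite. We give an elementary proof, valid for all $C^1$ functions on $\mathbb R^n$. For sufficiency, we minimize one explicit function on the graph of the gradient over a ball. If convexity fails, the minimum is negative and equals the very inner product that is assumed to be nonnegative. Neither measure theory nor a nonsmooth mean value theorem is used. The same lemma proves the limiting criterion for locally Lipschitz functions whose limiting subdifferential is single-valued on a dense set. This recovers the known criteria for piecewise linear and separable piecewise $C^2$ functions.

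**Keywords** Convexity · Second-order subdifferential · Positive semi-definiteness · Fréchet normal · Monotonicity

**Mathematics Subject Classifications** 49J52 · 49J53 · 26B25

## 1 Introduction

The Hessian test is the usual way to verify that a smooth function is convex. Many functions in optimization have no Hessian, and one would like to keep the test by putting a generalized second derivative in its place.

Chieu, Chuong, Yao and Yen [1] did this with the Fréchet and limiting second-order subdifferentials. Their main result [1, Theorems 3.2 and 4.2] is that positive semi-definiteness (PSD) of either one characterizes convexity among $C^{1,1}$ functions on $\mathbb R^n$. By three further arguments they treated $C^1$ functions of one variable and, for the limiting construction, piecewise linear and separable piecewise $C^2$ functions.

Chieu and Huy [2] extended the criterion to $C^1$ functions and showed that it fails for general locally Lipschitz functions. Other extensions concern piecewise $C^2$ functions [5], continuous mappings on Asplund spaces [4], hypomonotone mappings and lower-$C^2$ functions [3], and weakly convex functions [9]. See also [10], and the account in [9] of a result of Nadi and Zafarani on lower-$C^1$ functions.

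The sufficiency proofs known to us in dimension $n\ge2$ rest on one of two substantial tools.

- *Differentiability almost everywhere.* The proof in [1] combines Rademacher's theorem, a Fubini argument that selects good segments, and integration along those segments. It is used again in [9, Theorem 3.2]. Mollification can replace the selection of segments, but it still needs Rademacher's theorem, as does the generalized Hessian of [6].
- *A mean value theorem for nonsmooth functions.* One applies such a theorem to scalar functions like $\langle u,\nabla\varphi(\cdot)\rangle$. This is the method of [3] and, as we recall their proofs, of [2, 4]. The deduction is short, but the mean value theorem itself requires a penalization and a passage to the limit.

Our proof needs neither tool. It uses the existence of a minimum on a compact set and the identity

$$-\langle\nabla_xL,\nabla_yL\rangle=L\qquad\text{for}\qquad L(x,y)=\Big(\frac{R}{\|x\|}-1\Big)\langle x,y\rangle,\quad x\ne0. \tag{1.1}$$

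The $C^1$ criterion itself is known; our contribution is this proof, together with a common treatment of all four classes in [1]. We work in finite dimensions and do not recover the infinite-dimensional results cited above.

Section 2 fixes the definitions, and Section 3 proves necessity. The sufficiency proof is in Section 4.1, and the rest of Section 4 applies the same lemma to nonsmooth functions. Section 5 deals with strong convexity, and Section 6 records two questions.

## 2 Basic Definitions

We write $B(a,R)$ and $\bar B(a,R)$ for the open and closed Euclidean balls. Functions $\varphi:\mathbb R^n\to(-\infty,+\infty]$ are assumed proper and lower semicontinuous. We use the usual finite-dimensional forms of the constructions in [8].

**Definition 2.1** Let $\varphi(x)$ be finite. The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of the vectors $y$ such that

$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+o(\|x'-x\|)\quad\text{as }x'\to x.$$

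The *limiting subdifferential* $\partial\varphi(x)$ consists of the limits of sequences $y_k\in\widehat\partial\varphi(x_k)$ with $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. Both sets are empty where $\varphi=+\infty$.

If $\varphi$ is $C^1$ near $x$, both sets equal $\{\nabla\varphi(x)\}$. If $\varphi$ is convex, both equal the subdifferential of convex analysis.

**Definition 2.2** Let $p\in G\subset\mathbb R^m$. The *Fréchet normal cone* $\widehat N(p;G)$ consists of the vectors $v$ such that $\langle v,q-p\rangle\le o(\|q-p\|)$ as $q\to p$ in $G$. The *limiting normal cone* $N(p;G)$ consists of the limits of sequences $v_k\in\widehat N(p_k;G)$ with $p_k\to p$ in $G$.

Suppose that $L$ is differentiable at $p$ and has a local minimum there relative to $G$. Expanding $L(q)-L(p)\ge0$ to first order gives Fermat's rule,

$$-\nabla L(p)\in\widehat N(p;G). \tag{2.1}$$

**Definition 2.3** The *Fréchet* and *limiting second-order subdifferentials* are given, at points $(x,y)$ of the respective graphs, by

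$$\widehat\partial^2\varphi(x,y)(u)=\{z\mid (z,-u)\in\widehat N((x,y);\operatorname{gph}\widehat\partial\varphi)\},$$

$$\partial^2\varphi(x,y)(u)=\{z\mid (z,-u)\in N((x,y);\operatorname{gph}\partial\varphi)\}.$$

The corresponding *PSD conditions* are

$$\langle z,u\rangle\ge0\quad\text{for all }(x,y)\in\operatorname{gph}\widehat\partial\varphi,\ u\in\mathbb R^n,\ z\in\widehat\partial^2\varphi(x,y)(u), \tag{2.2}$$

$$\langle z,u\rangle\ge0\quad\text{for all }(x,y)\in\operatorname{gph}\partial\varphi,\ u\in\mathbb R^n,\ z\in\partial^2\varphi(x,y)(u). \tag{2.3}$$

When $\widehat\partial\varphi=\partial\varphi$, these conditions are equivalent, because $\widehat N\subset N$ and the inequality passes to limits. This applies to convex functions and to $C^1$ functions.

## 3 Second-Order Necessary Conditions

In [1], necessity is deduced from a theorem of Poliquin and Rockafellar [11, Theorem 2.1] on maximal monotone operators. For completeness we give a direct argument. Its idea, parametrizing the graph by $x+y$, is due to Minty [7].

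**Theorem 3.1** ([1, Theorem 3.2]) *A proper lower semicontinuous convex function $\varphi$ on $\mathbb R^n$ satisfies (2.2) and (2.3).*

*Proof* It suffices to prove (2.2). Let $(z,-u)\in\widehat N((x,y);\operatorname{gph}\partial\varphi)$ and suppose that $\langle z,u\rangle<0$. Then $\delta:=\|z-u\|-\|z+u\|>0$.

For $t>0$ put $p=x+y+t(z-u)$. Since $\varphi$ has an affine minorant, $\varphi+\frac12\|\cdot-p\|^2$ has a minimizer $x_t$, and $y_t:=p-x_t\in\partial\varphi(x_t)$. Set $d=x_t-x$ and $e=y_t-y$. Then $d+e=t(z-u)\neq0$, and adding the two subgradient inequalities gives $\langle d,e\rangle\ge0$. Hence both $\|d-e\|$ and $\|(d,e)\|$ are at most $t\|z-u\|$. Therefore

$$2\langle(z,-u),(d,e)\rangle=\langle z-u,d+e\rangle+\langle z+u,d-e\rangle\ge\delta t\|z-u\|\ge\delta\|(d,e)\|.$$

Since $0\ne(d,e)\to0$ as $t\downarrow0$, this contradicts Definition 2.2. □

## 4 Second-Order Sufficient Conditions

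### 4.1 $C^{1,1}$ and $C^1$ Functions

**Lemma 4.1** *Let $(a,a^*)\in G\subset\mathbb R^n\times\mathbb R^n$ and $R>0$. Assume that*

(i) *the set $K=\{(x,y)\in G\mid\|x-a\|\le R\}$ is compact, and $(a,a^*)$ is its only point with $x=a$;*

(ii) *$\langle z,u\rangle\ge0$ for every Fréchet normal $(z,-u)$ to $G$ at a point of $K$.*

*Then $\langle x-a,y-a^*\rangle\ge0$ for all $(x,y)\in G$ with $\|x-a\|<R$.*

*Proof* Translate $G$ so that $(a,a^*)=(0,0)$. Put

$$w(x)=\frac R{\|x\|}-1,\qquad L(x,y)=w(x)\langle x,y\rangle\quad(x\ne0),\qquad L(0,0)=0.$$

On $K$ we have $|L(x,y)|\le R\|y\|$, so $L$ is continuous on $K$, including at $(0,0)$.

If the conclusion fails, the minimum of $L$ on $K$ is negative. Let $(x,y)$ be a minimizer. As $L$ vanishes when $\|x\|$ is $0$ or $R$, we have $0<\|x\|<R$. Thus $L$ is smooth near $(x,y)$ and has a local minimum there relative to $G$. By (2.1), $(z,-u)\in\widehat N((x,y);G)$, where

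$$z=-\nabla_xL=\frac{R\langle x,y\rangle}{\|x\|^3}\,x-w(x)y,\qquad u=\nabla_yL=w(x)x.$$

But

$$\langle z,u\rangle=w(x)\langle x,y\rangle\Big(\frac R{\|x\|}-w(x)\Big)=L(x,y)<0,$$

contrary to (ii). □

**Theorem 4.2** *Let $\varphi:\mathbb R^n\to\mathbb R$ be a $C^1$ function, for instance a $C^{1,1}$ function. Then convexity of $\varphi$, condition (2.2) and condition (2.3) are equivalent.*

*Proof* The two conditions are equivalent by Section 2 and necessary by Theorem 3.1. If (2.2) holds, Lemma 4.1 applies to $G=\operatorname{gph}\nabla\varphi$ for every $a$ and $R$, because $\nabla\varphi$ is continuous. Hence $\langle x-a,\nabla\varphi(x)-\nabla\varphi(a)\rangle\ge0$ for all $x$ and $a$. So $\varphi$ has a nondecreasing derivative along every line, and is convex. □

This proves the main theorem of [1], and with it the one-variable result [1, Theorem 4.4].

**Remark 4.3** The closest earlier argument is the proof of [1, Theorem 4.4]. There, for $n=1$, a forbidden normal is found at an interior extremum of a *linear* function on an arc of the graph, as in Rolle's theorem. Its authors remark that the construction seems unsuited to $n\ge2$. Forcing an interior extremum by a factor that vanishes on the boundary is also familiar from maximum principle arguments. The ingredient we have not seen elsewhere is the weight $w$. It keeps the minimizer off the sphere, preserves continuity at the center, and satisfies (1.1) in every dimension.

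### 4.2 Locally Lipschitz Functions

Lemma 4.1 requires single-valuedness only at the center of the ball, so it also applies to nonsmooth functions.

**Theorem 4.4** *Let $\varphi$ be finite and locally Lipschitz on a nonempty open convex set $\Omega\subset\mathbb R^n$. Suppose that $\partial\varphi(a)$ is a singleton for all $a$ in a dense subset $S$ of $\Omega$. If (2.3) holds, then $\varphi$ is convex on $\Omega$.*

*Proof* For $a\in S$ write $\partial\varphi(a)=\{a^*\}$ and $\ell_a(x)=\varphi(a)+\langle a^*,x-a\rangle$. We claim that

$$\varphi\ge\ell_a\ \text{ on }B(a,R)\qquad\text{whenever }a\in S\text{ and }\bar B(a,R)\subset\Omega. \tag{4.1}$$

Local Lipschitz constants bound the subgradients. Since $\varphi$ is continuous on $\Omega$, the graph of $\partial\varphi$ over $\Omega$ is the relative closure of that of $\widehat\partial\varphi$. Thus $G=\operatorname{gph}\partial\varphi$ satisfies assumption (i) of Lemma 4.1, and (2.3) gives (ii).

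If (4.1) fails, the continuous function $(R-\|x-a\|)(\varphi(x)-\ell_a(x))$ has a minimum $m<0$ on $\bar B(a,R)$. It is attained at a point $\bar x$ with $0<r:=\|\bar x-a\|<R$. Near $\bar x$ we then have

$$\varphi(x)\ge\ell_a(x)+\frac m{R-\|x-a\|},$$

with equality at $\bar x$. The gradient of the right-hand side at $\bar x$,

$$y=a^*+\frac{m(\bar x-a)}{r(R-r)^2},$$

therefore belongs to $\widehat\partial\varphi(\bar x)\subset\partial\varphi(\bar x)$. As $\langle\bar x-a,y-a^*\rangle<0$, this contradicts Lemma 4.1 and proves (4.1).

Now let $c\in\Omega$, choose $s>0$ with $\bar B(c,3s)\subset\Omega$, and put $U=B(c,s)$. By (4.1) with $R=2s$, the convex function $f=\sup_{a\in S\cap U}\ell_a$ satisfies $f\le\varphi$ on $U$, with equality on $S\cap U$. Being finite and convex on $U$, it is continuous there, so $f=\varphi$ on $U$. Thus $\varphi$ is locally convex on $\Omega$.

Finally, if $\varphi$ exceeded its chord on some segment in $\Omega$, local convexity would fail at the last point of the segment where the excess is largest. Hence $\varphi$ is convex on $\Omega$. □

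The next example uses known functions to show that neither assumption on $\varphi$ can simply be omitted. The failure for general Lipschitz functions is due to [2], the strip in (a) appears in [3, Example 3.9], and the function in (b) appears in [10, Example 3.7].

**Example 4.5** (a) Take a measurable set $A\subset\mathbb R$ such that both $A$ and its complement meet every open interval in positive measure. The function $\varphi(x)=\int_0^x\chi_A(t)\,dt$ is Lipschitz, and $\partial\varphi(x)\subset[0,1]$. Its derivative takes each of the values $0$ and $1$ on a dense set, so it is not convex.

Every open interval contains points $s<t$ with $\varphi'(s)=0$ and $\varphi'(t)=1$. For $0<c<1$, the minimum of $\varphi(x)-cx$ on $[s,t]$ is attained in the interior, where $c$ is then a Fréchet subgradient. Hence $\operatorname{gph}\partial\varphi=\mathbb R\times[0,1]$. Every normal $(z,-u)$ to this strip has $z=0$, so (2.3) holds.

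(b) The continuous nonconvex function $\varphi(x)=-\sqrt{|x|}$ has $\partial\varphi(0)=\emptyset$, and is smooth with $\varphi''>0$ elsewhere. So (2.3) holds, and $\partial\varphi$ is single-valued on a dense set.

### 4.3 Piecewise Linear and Separable Piecewise $C^2$ Functions

Call $\varphi:\mathbb R^n\to\mathbb R$ *piecewise linear* if it is affine on each of finitely many polyhedral convex sets covering $\mathbb R^n$.

Call $\varphi$ *separable piecewise $C^2$* if it equals $\sum_i\vartheta_i(x_i)$ on a box $\Gamma=\Gamma_1\times\dots\times\Gamma_n$ and $+\infty$ elsewhere. Here each $\Gamma_i$ is a closed, possibly unbounded interval with nonempty interior. It is a union of finitely many closed subintervals, on each of which $\vartheta_i$ agrees with a function that is $C^2$ near $\Gamma_i$.

**Corollary 4.6** ([1, Theorems 4.9 and 4.10]) *A piecewise linear or separable piecewise $C^2$ function is convex if and only if it satisfies (2.3).*

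*Proof* Necessity follows from Theorem 3.1. Assume (2.3).

A piecewise linear function is Lipschitz, as one sees by cutting any segment into finitely many parts on which it is affine. It is smooth outside the boundaries of the polyhedra, whose union is closed and nowhere dense. Theorem 4.4 applies with $\Omega=\mathbb R^n$.

A separable piecewise $C^2$ function is locally Lipschitz on $\Omega=\operatorname{int}\Gamma$ and is $C^1$ there outside finitely many hyperplanes. By Theorem 4.4 it is convex on $\Omega$. It is continuous relative to $\Gamma=\operatorname{cl}\Omega$ and equals $+\infty$ elsewhere, so it is convex on $\mathbb R^n$. □

## 5 Characterizations of Strong Convexity

Let $\rho>0$. A function $\varphi$ is *strongly convex with constant $\rho$* if $\widetilde\varphi=\varphi-\rho\|\cdot\|^2$ is convex. Write $(2.2)_\rho$ and $(2.3)_\rho$ for the PSD conditions with $\langle z,u\rangle\ge2\rho\|u\|^2$ in place of $\langle z,u\rangle\ge0$. The quadratic shift used in [1] transfers the preceding results to this setting.

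**Theorem 5.1** *A proper lower semicontinuous function on $\mathbb R^n$ that is strongly convex with constant $\rho$ satisfies $(2.2)_\rho$ and $(2.3)_\rho$. Conversely, $\varphi$ is strongly convex with constant $\rho$ if it is $C^1$ on $\mathbb R^n$ and satisfies $(2.2)_\rho$, or if it is separable piecewise $C^2$ and satisfies $(2.3)_\rho$.*

*Proof* By Definition 2.1, the linear isomorphism $(x,y)\mapsto(x,y-2\rho x)$ maps each subdifferential graph of $\varphi$ onto the corresponding graph of $\widetilde\varphi$. Since

$$\langle(z,-u),(d,e)\rangle=\langle(z-2\rho u,-u),(d,e-2\rho d)\rangle,$$

the normals of either kind correspond under $(z,-u)\mapsto(z-2\rho u,-u)$. Thus $(2.2)_\rho$ and $(2.3)_\rho$ for $\varphi$ are exactly (2.2) and (2.3) for $\widetilde\varphi$. Both function classes are preserved by the shift, so Theorem 3.1, Theorem 4.2 and Corollary 4.6 give the assertions. □

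## 6 Open Questions

Our argument depends on compactness of the graph over a ball. It therefore does not settle the following questions.

1. Does (2.2) imply convexity for every differentiable function on $\mathbb R^n$, when the gradient need not be continuous?
2. Can the function in (1.1), combined with a variational principle, give a comparably short proof of Theorem 4.2 in Hilbert spaces?

## References

1. Chieu, N.H., Chuong, T.D., Yao, J.-C., Yen, N.D.: Characterizing convexity of a function by its Fréchet and limiting second-order subdifferentials. Set-Valued Var. Anal. **19**, 75–96 (2011)
2. Chieu, N.H., Huy, N.Q.: Second-order subdifferentials and convexity of real-valued functions. Nonlinear Anal. **74**, 154–160 (2011)
3. Chieu, N.H., Lee, G.M., Mordukhovich, B.S., Nghia, T.T.A.: Coderivative characterizations of maximal monotonicity for set-valued mappings. arXiv:1501.00307 (2015)
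4. Chieu, N.H., Trang, N.T.Q.: Coderivative and monotonicity of continuous mappings. Taiwanese J. Math. **16**, 353–365 (2012)
5. Chieu, N.H., Yao, J.-C.: Characterization of convexity for a piecewise $C^2$ function by the limiting second-order subdifferential. Taiwanese J. Math. **15** (2011)
6. Hiriart-Urruty, J.-B., Strodiot, J.-J., Nguyen, V.H.: Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. Appl. Math. Optim. **11**, 43–56 (1984)
7. Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341–346 (1962)
8. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I: Basic Theory. Springer, Berlin (2006)
9. Phat, V.T.: New characterizations of nonsmooth convex functions via generalized derivatives. arXiv:2603.24951 (2026)
10. Phat, V.T., Rockafellar, R.T.: Convexity characterizations of functions and sets via variational modulus of convexity. arXiv:2611.39392 (2026)
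11. Poliquin, R.A., Rockafellar, R.T.: Tilt stability of a local minimum. SIAM J. Optim. **8**, 287–299 (1998)
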